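\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,mathpazo}

\theoremstyle{plain}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\theoremstyle{definition}
\newtheorem{definition}{\bf Definition}
\newtheorem{example}{\bf Example}
\newtheorem{remark}{\bf Remark}

\newcommand{\Prod}{\mathit{Prod}}
\newcommand{\FG}{\mathcal{F}^{\Gamma}}

\title{\bf A direct proof of the maximum productivity criterion for organisational structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Flores, Molina and Tejada describe an organisation by a circuit-free digraph and a superadditive game, and define its productivity as the mean total worth of the teams in a maximal spanning forest. Their main theorem says that productivity equals the worth of the grand coalition if the digraph is quasi-strongly connected, with a converse under a non-additivity assumption. We give a short, self-contained proof that needs no auxiliary result: its only construction is the addition of one arc to a forest. The assumption in the converse was left undefined, and a three-player example shows that ordinary non-additivity is not enough, even for a connected digraph. We prove the converse under the weakest possible assumption, namely that for at least one maximal forest the worth of the grand coalition is not the sum of the worths of two or more teams making up that forest. We also determine the superadditive games for which the converse holds on every circuit-free digraph.

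\smallskip
\noindent{\bf Keywords:} TU game, organisational structure, maximal spanning forest, productivity, quasi-strong connectivity

\smallskip
\noindent{\bf JEL Classification Number:} C71

\noindent{\bf Mathematics Subject Classification:} 91A12, 91A43
\end{abstract}

\section{Introduction and Motivation}

An organisational chart may allow a member to report to several superiors, although in a given project each member follows at most one. Once these choices are made, the organisation falls into hierarchical teams, and it loses any synergy between people who end up in different teams. It is natural to ask which charts avoid this loss.

Flores, Molina and Tejada (2025) study the question for a circuit-free digraph $\Gamma$ on a set $N$ of agents and a superadditive game $v$. They define productivity by averaging over the maximal spanning forests of $\Gamma$. Their model belongs to the line of work that includes the hierarchical outcomes of Demange (2004) and the average tree solution of Herings, van der Laan and Talman (2008). According to their Theorem~1, productivity equals $v(N)$ when $\Gamma$ is quasi-strongly connected, and this condition is also necessary when $v$ is ``non-additive, up to component additivity''.

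Their argument is brief, but it rests on their Proposition~2, which links quasi-strong connectivity to maximal forests and is left to the reader. There are two known ways to supply it. One is the description of all maximal forests by choices of immediate predecessors, for which Flores {\it et al.} (2025, Section~5) indicate an induction. The other is the theorem of Agaev and Chebotarev (2000, Proposition~4) that the root sets of the forests with the largest number of arcs are the vertex bases of the digraph. In that case one must also check that forests which are maximal for inclusion have the largest number of arcs, which can fail in the presence of circuits.

The proof given here needs neither. It involves no induction, no description or count of the forests, and no marginal contribution vectors. We only observe that a team whose leader is not the root could be attached to another team. Adding an arc in this way is a standard operation (Agaev and Chebotarev, 2000, Lemma~1), and the distinction between one team and several is already in the original proof. The saving is thus a modest one: the theorem follows from that single operation and the definitions.

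The converse calls for some care, because the quoted assumption is not defined in the original paper. What the original proof uses is that a maximal forest with at least two teams has total worth strictly below $v(N)$. We require this of just one forest, and we prove that nothing weaker will do. Our statement therefore contains every reading under which the converse is true. If the assumption is read merely as ``$v$ is not additive'', the converse is false (Example~\ref{majority}).

Section~2 fixes the terminology. Section~3 contains the theorem and its whole proof. Section~4, which that proof does not use, examines the non-additivity assumption and finds its exact form when it may refer only to the game. Section~5 closes the paper.

\section{Preliminaries}

\subsection{Transferable utility games}

Let $N=\{1,\dots,n\}$, with $n\ge 2$. A \emph{TU game} is a function $v\colon 2^N\to\mathbb{R}$ with $v(\emptyset)=0$. It is \emph{superadditive} if $v(S)+v(T)\le v(S\cup T)$ for disjoint $S$ and $T$, and \emph{additive} if equality holds for all such pairs. It is \emph{convex} if $v(S)+v(T)\le v(S\cup T)+v(S\cap T)$ for all $S$ and $T$.

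\subsection{Graphs}

Paths and circuits in a digraph follow the direction of the arcs, whereas connectedness ignores it. We write $N/\Gamma$ for the partition of $N$ into the components of a digraph $\Gamma$. A \emph{root} is a node from which there is a path to every other node, and a digraph with a root is \emph{quasi-strongly connected}.

An \emph{arborescence} is a tree whose arcs all point away from one node, its \emph{leader}. A \emph{spanning forest} of $\Gamma=(N,A)$ is a digraph $F=(N,A')$, with $A'\subseteq A$, whose components are arborescences. We call the members of $N/F$ the \emph{teams} of $F$. The forest is \emph{maximal} if no further arc of $\Gamma$ can be added to it so as to give a spanning forest. The set $\FG$ of maximal spanning forests is finite and non-empty, since the digraph without arcs is a spanning forest.

\section{Maximum productivity of an organisational situation}

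An \emph{organisational structure} is a circuit-free digraph $\Gamma$ on $N$. Together with a superadditive game $v$, it forms an \emph{organisational situation} $(N,v,\Gamma)$.

\begin{definition}[Flores {\it et al.}, 2025]
The \emph{productivity} of $(N,v,\Gamma)$ is
\[
\Prod(N,v,\Gamma)=\frac{1}{|\FG|}\sum_{F\in\FG}\ \sum_{K\in N/F}v(K).
\]
\end{definition}

\begin{example}\label{vee}
Let $n=3$ and let $\Gamma$ have the arcs $(1,3)$ and $(2,3)$. This digraph is connected and has no root. Each maximal forest keeps one of the two arcs, so
\[
\Prod(N,v,\Gamma)=\tfrac12\bigl(v(\{1,3\})+v(\{2\})\bigr)+\tfrac12\bigl(v(\{1\})+v(\{2,3\})\bigr).
\]
If $v(S)=|S|-1$ for all non-empty $S$, the productivity is $1$, whereas $v(N)=2$.
\end{example}

The relevant kind of additivity is the following.

\begin{definition}
The game $v$ \emph{splits along} a partition $\mathcal{P}$ of $N$ if $\mathcal{P}$ has at least two blocks and $\sum_{K\in\mathcal{P}}v(K)=v(N)$.
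\end{definition}

\begin{theorem}\label{main}
Let $(N,v,\Gamma)$ be an organisational situation.
\begin{enumerate}
\item[$(i)$] If $\Gamma$ is quasi-strongly connected, then $\Prod(N,v,\Gamma)=v(N)$.
\item[$(ii)$] If it is not, then $\Prod(N,v,\Gamma)=v(N)$ if and only if $v$ splits along $N/F$ for every $F\in\FG$.
\end{enumerate}
In particular, quasi-strong connectivity is necessary and sufficient for maximum productivity as soon as there is one $F\in\FG$ such that $v$ does not split along $N/F$.
\end{theorem}

\begin{proof}
By superadditivity, none of the sums averaged in $\Prod(N,v,\Gamma)$ exceeds $v(N)$. Hence $\Prod(N,v,\Gamma)=v(N)$ if and only if
\begin{equation}\label{tight}
\sum_{K\in N/F}v(K)=v(N)\qquad\text{for every }F\in\FG.
\end{equation}

$(i)$ Let $r$ be a root, and suppose that a team $K$ of some $F\in\FG$ has a leader $j\ne r$. Let $(i,j)$ be the last arc of a path from $r$ to $j$. Then $i\notin K$, because $j$ has a path to every other member of $K$ and $\Gamma$ has no circuits. Adding $(i,j)$ to $F$ therefore hangs $K$ from a member of another team and gives a larger forest, a contradiction. So $r$ is the only leader, $N/F=\{N\}$, and \eqref{tight} holds.

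$(ii)$ Every $F\in\FG$ has at least two teams, since the leader of a single team would be a root of $\Gamma$. So \eqref{tight} says exactly that $v$ splits along every $N/F$.
\end{proof}

\begin{remark}
The proof is unchanged if the forests are given arbitrary positive probabilities instead of equal ones. Also, the Average Forest measure of Flores {\it et al.} (2025) adds up over $N$ to the productivity, because the marginal contributions telescope within each team. Theorem~\ref{main} thus also decides when that measure is efficient.
\end{remark}

\section{The effect of the non-additivity assumption}

The exception in Theorem~\ref{main}$(ii)$ is not confined to additive games, nor to disconnected structures.

\begin{example}\label{majority}
Take the connected digraph of Example~\ref{vee} and the majority game, given by $v(S)=1$ if $|S|\ge2$ and $v(S)=0$ otherwise. This game is superadditive, because two disjoint coalitions cannot both have worth $1$. It is not additive. It is not even the sum of two games played by complementary non-empty groups, since a pair with one member in each group would then have worth $0$. Nevertheless, $\Prod(N,v,\Gamma)=1=v(N)$, and $\Gamma$ has no root.
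\end{example}

We now look for assumptions that mention only the game. Call a coalition $S$ \emph{separable} if $\emptyset\ne S\ne N$ and $v(S)+v(N\setminus S)=v(N)$. If a superadditive game splits along $\mathcal{P}$, then every block $S\in\mathcal{P}$ is separable, because
\begin{equation}\label{blocks}
v(N)=\sum_{K\in\mathcal{P}}v(K)\le v(S)+v(N\setminus S)\le v(N).
\end{equation}
Part $(i)$ below describes the games for which the converse holds outright. Part $(ii)$ describes those for which it holds up to additivity over the components of $\Gamma$.

\begin{proposition}\label{games}
Let $v$ be a superadditive game on $N$, and call an organisational structure $\Gamma$ on $N$ \emph{efficient} if $\Prod(N,v,\Gamma)=v(N)$.
\begin{enumerate}
\item[$(i)$] Every efficient structure is quasi-strongly connected if and only if $v$ has no separable coalition.
\item[$(ii)$] The following statements are equivalent:
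\begin{enumerate}
\item[(a)] in every efficient structure $\Gamma$, each component is quasi-strongly connected and $\sum_{C\in N/\Gamma}v(C)=v(N)$;
\item[(b)] there are no disjoint separable coalitions $S$ and $T$ with $S\cup T\ne N$.
\end{enumerate}
\end{enumerate}
\end{proposition}

\begin{proof}
$(i)$ If no coalition is separable, then by \eqref{blocks} the game splits along no partition, and Theorem~\ref{main} applies. If $S$ is separable, let $\Gamma$ consist of a path through $S$ and a path through $N\setminus S$. Then $\FG=\{\Gamma\}$, so $\Gamma$ is efficient, but it has no root.

$(ii)$ Note first that a spanning forest is maximal exactly when no arc of $\Gamma$ enters one of its leaders. Indeed, such an arc can be added, as in the proof of Theorem~\ref{main}, while any other new arc would give some node two entering arcs.

Assume (b), let $\Gamma$ be efficient, and take $F\in\FG$. Suppose that an arc $(i,j)$ of $\Gamma$ goes from a team $S$ to a different team $K$. Then $j$ is not the leader of $K$. Replace the arc of $F$ that enters $j$ by $(i,j)$. This moves $j$ and its successors in $F$ from $K$ to $S$, and what remains of $K$ is a non-empty team $T$. The new forest has the same leaders, so it is also maximal. Both forests have at least two teams, so \eqref{tight} and \eqref{blocks} show that $S$ and $T$ are separable. They are disjoint and neither contains $j$, which contradicts (b). Hence no arc joins two teams, that is, $N/F=N/\Gamma$. Each leader is then a root of its component, and \eqref{tight} gives the equality in (a).

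Now assume that (b) fails for $S$ and $T$, and put $R=N\setminus(S\cup T)$. Build $\Gamma$ from three paths, through $S$, $T$ and $R$, together with arcs from the first nodes of $S$ and $T$ to the first node of $R$. This digraph is circuit-free and connected. It has no root, since two of its nodes have no entering arc. It has two maximal forests, with teams $\{S\cup R,\,T\}$ and $\{S,\,T\cup R\}$, and both have total worth $v(N)$. Thus $\Gamma$ is efficient and (a) fails.
\end{proof}

\begin{remark}
For a convex game, having no separable coalition means that the game is not the sum of two games played by complementary non-empty groups. This is the decomposability criterion of Shapley (1971), whose proof we recall. In such a sum, each group is clearly separable. Conversely, let $S$ be separable and $Q\subseteq N$. Convexity gives
\begin{align*}
v(Q)+v(S)&\le v(Q\cup S)+v(Q\cap S),\\
v(Q\cup S)+v(N\setminus S)&\le v(N)+v(Q\setminus S).
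\end{align*}
Adding the two lines yields $v(Q)\le v(Q\cap S)+v(Q\setminus S)$, and superadditivity turns this into an equality. Hence, for convex games that are not such sums, the efficient structures are exactly the quasi-strongly connected ones. Example~\ref{majority} shows that convexity cannot be dropped here.
\end{remark}

\section{Conclusions}

For circuit-free digraphs and superadditive games, the maximum productivity criterion follows from two observations. An average of quantities bounded by $v(N)$ reaches that bound only if all of them do, and in a digraph with a root a forest with two teams can always be enlarged.

Without a root, maximum productivity occurs exactly when the game splits along the teams of every maximal forest. This can happen for non-additive games on connected structures. It is ruled out on all structures precisely when no coalition can leave the grand coalition without lowering the total worth, that is, when $v(S)+v(N\setminus S)<v(N)$ for every non-empty $S\ne N$.

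\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}
\item Agaev, R.\,P. and Chebotarev, P.\,Yu. (2000). The matrix of maximum out forests of a digraph and its applications. \emph{Automation and Remote Control} 61, 1424--1450. arXiv:math/0602059.
\item Demange, G. (2004). On group stability in hierarchies and networks. \emph{Journal of Political Economy} 112, 754--778.
\item Flores, R., Molina, E. and Tejada, J. (2025). Measuring leadership and productivity in an organisational structure. arXiv:2508.00181.
\item Herings, P.\,J.\,J., van der Laan, G. and Talman, A.\,J.\,J. (2008). The average tree solution for cycle-free graph games. \emph{Games and Economic Behavior} 62, 77--92.
\item Shapley, L.\,S. (1971). Cores of convex games. \emph{International Journal of Game Theory} 1, 11--26.
\end{list}

\end{document}
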